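# A Short Proof Of Zero-Block Consistency For The LASSO Estimator Of A Spatial Weight Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lam and Souza showed that, in a spatial lag model with no covariates, the LASSO recovers the zero blocks of a block diagonal weight matrix with high probability. This paper gives a short and self-contained proof. We compare the criterion at a minimizer with its values at two other points, and add a moment bound derived from Khintchine's inequality. Subgradient equations, inverse Gram matrices, random matrix theory and Nagaev-type inequalities are all avoided. The argument uses fewer assumptions, and raises the exponent in the admissible block size from 2/3 to 2. A supplementary claim in the original theorem, that the estimator is non-zero with probability one, is false as printed. We give a counterexample and prove a corrected form.

*Key words and phrases.* Spatial weight matrix; LASSO; zero-block consistency; neighborhood selection; linear process.

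## 1 Introduction

The weight matrix of a spatial lag model records which units of a panel influence each other. When the units fall into unknown groups that do not interact, the matrix is block diagonal, and a basic requirement on an estimator is that it creates no links between groups. Lam and Souza (2016) call this property zero-block consistency. Their main result, Theorem 3 of their paper, establishes it for the LASSO when there are no exogenous variables, the noise is serially dependent, and the panel size may be proportional to the sample size. All our references to that paper are to its manuscript version.

Their proof solves the Karush–Kuhn–Tucker equations on the diagonal blocks and then verifies the remaining inequalities, in the manner of Zhao and Yu (2006) and Wainwright (2009). This requires the inverse of a sample Gram matrix, which they control by the Bai–Yin law for extreme eigenvalues. Their probability bound rests on a Nagaev-type inequality for functionally dependent processes, imported from a companion paper. We know of no other proof of the theorem.

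The closest earlier result is Theorem 3 of Meinshausen and Bühlmann (2006), which bounds the probability that row-by-row LASSO regressions join two components of a Gaussian graphical model. Its proof uses independent observations and independent components, and neither is available here. Witten et al. (2011) and Mazumder and Hastie (2012) give a deterministic criterion for block structure of the graphical LASSO, which is a different estimator.

Our proof rests on two comparisons. If a minimizer has a link between groups, then deleting all such links from that row cannot lower the criterion. This forces the rest of the row to have a large $L_1$ norm. Replacing the whole row by zero cannot lower the criterion either, and this forces the same norm to be small. The two bounds are incompatible. Only entrywise control of the sample covariance matrix is used, and we obtain it from Khintchine's inequality.

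The individual devices are familiar. Comparison with zero is an instance of the basic inequality for the LASSO (Bühlmann and van de Geer, 2011). Transferring a lower bound on a quadratic form through an entrywise approximation is taken from van de Geer and Bühlmann (2009, section 10.1). Expanding sample covariances in products of innovations is classical (Phillips and Solo, 1992), as is splitting a dependent sum into sums of independent terms (Hoeffding, 1963). For other concentration results for linear processes, see Chen et al. (2016).

Section 2 defines the model and the estimator. Section 3 states the results, proves the comparison lemma, and explains the correction to the original statement. Section 4, which is not needed for the main theorem, treats overlapping blocks. Section 5 concludes, and section 6 contains the remaining proofs.

## 2 The Model and the LASSO Criterion

The observations $\mathbf y_t\in\mathbb R^N$ satisfy

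$$\mathbf y_t=\mathbf W^*\mathbf y_t+\boldsymbol\epsilon_t,\qquad t=1,\dots,T,\tag{2.1}$$

where $\mathbf W^*$ has zero diagonal. The dimension $N$ and the model may vary with $T$, while quantities called constants do not. For $\gamma_T>0$, Lam and Souza minimize

$$\frac1{2T}\sum_{t=1}^T\|\mathbf y_t-\mathbf W\mathbf y_t\|_2^2+\gamma_T\sum_{i,j}|w_{ij}|\tag{2.2}$$

subject to $\sum_jw_{ij}<1$ for each $i$. The entries of a minimizer are collected in a vector $\widetilde{\boldsymbol\xi}$.

The row sum constraints define an open set, and (2.2) is convex. Any constrained minimizer is therefore also an unconstrained one. We call every unconstrained minimizer a *LASSO solution*, and prove our results for all of them. Such solutions exist because (2.2) is continuous and coercive.

The displayed definition of Lam and Souza leaves the diagonal of $\mathbf W$ free, while their proof of zero-block consistency fixes it at zero. We treat both conventions together. A position $(i,j)$ is called *free* if $w_{ij}$ is a variable of the minimization.

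Let $\mathbf S=T^{-1}\sum_t\mathbf y_t\mathbf y_t^{\mathrm T}$, and let $\mathbf e_i$ be the $i$-th unit vector. The criterion (2.2) separates over rows, and the $i$-th row of a LASSO solution minimizes

$$Q_i(\boldsymbol\beta)=(\mathbf e_i-\boldsymbol\beta)^{\mathrm T}\mathbf S(\mathbf e_i-\boldsymbol\beta)+2\gamma_T\|\boldsymbol\beta\|_1\tag{2.3}$$

over $\mathbb R^N$ or over $\{\beta_i=0\}$, according to the convention.

## 3 Zero-Block Consistency of LASSO Solutions

### 3.1 Assumptions and notations

For a matrix $\mathbf A$, write $\|\mathbf A\|_\infty=\max_i\sum_j|A_{ij}|$ and $\|\mathbf A\|_{\max}=\max_{i,j}|A_{ij}|$. Let $I_1,\dots,I_G$ be a partition of $\{1,\dots,N\}$, and put $n=\max_g|I_g|$. We assume the following, with positive constants $\eta,\sigma_\epsilon,\sigma,D_1,D_2,q,K$.

(i) $\mathbf W^*$ is block diagonal for this partition, and $\|\mathbf W^*\|_\infty\le\eta<1$.

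(ii) $\boldsymbol\Sigma_\epsilon=\mathrm{cov}(\boldsymbol\epsilon_t)$ is block diagonal for the same partition, and $\mathrm{var}(\epsilon_{tj})\le\sigma_\epsilon^2$ for all $j$.

(iii) $N\le T$.

(iv) $\boldsymbol\epsilon_t=\sum_{k\ge0}\boldsymbol\Phi_k\mathbf z_{t-k}$ with $\boldsymbol\Phi_0=\mathbf I_N$, where the entries $z_{tj}$ are i.i.d. with mean $0$ and variance $\sigma^2$.

(v) $P(|z_{tj}|>v)\le D_1\exp(-D_2v^q)$ for all $v>0$.

(vi) $\sum_{k\ge0}\|\boldsymbol\Phi_k\|_\infty\le K$.

For large $T$, each of these follows from the assumption with the same number in Lam and Souza. For (vi), take $m=1$ in their bound on $\sum_{k\ge m}\|\boldsymbol\Phi_k\|_\infty$. We do not need their bound on the column sums of $\mathbf W^*$, their smallness condition on the spectral norms of the $\boldsymbol\Phi_k$, or their rate of decay in $m$.

Let $H$ be the set of positions $(i,j)$ with $i$ and $j$ in different blocks. For a constant $c>0$, put

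$$\lambda_T=c\sqrt{\frac{\log T}{T}},\qquad \boldsymbol\Delta=\frac1T\sum_{t=1}^T\boldsymbol\epsilon_t\boldsymbol\epsilon_t^{\mathrm T}-\boldsymbol\Sigma_\epsilon,\qquad A_\epsilon=\{\|\boldsymbol\Delta\|_{\max}<\lambda_T\}.$$

These agree with the original definitions because $N\le T$. Finally, put

$$\boldsymbol\Pi=(\pi_{ij})=(\mathbf I_N-\mathbf W^*)^{-1},\qquad\boldsymbol\Sigma=\mathrm{cov}(\mathbf y_t)=\boldsymbol\Pi\boldsymbol\Sigma_\epsilon\boldsymbol\Pi^{\mathrm T},$$

$$\delta_T=\frac{\lambda_T}{(1-\eta)^2},\qquad\rho_T=\max_{(i,j)\text{ free}}|\Sigma_{ij}|.$$

### 3.2 Main results

The theorem of Lam and Souza assumes that $\lambda_T=o(\gamma_T)$, that $n=o(\{\gamma_T/\lambda_T\}^{2/3})$, and that $c$ exceeds an unspecified constant. It makes three claims:

- $P(\widetilde{\boldsymbol\xi}_H=\mathbf 0)\ge P(A_\epsilon)$ for large $T$.
- $P(A_\epsilon)\to1$, under a further growth restriction on $N$.
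- If $\gamma_T\to0$, then $P(\widetilde{\boldsymbol\xi}_{H^c}\ne\mathbf 0)=1$ for large $T$.

The first two constitute zero-block consistency. We start with the second, for which the further restriction turns out to be unnecessary.

**Theorem 1.** *Under (iii)–(vi), there is a constant $c_0$, depending only on $D_1,D_2,q,K$, such that $P(A_\epsilon)\ge1-T^{-2}$ whenever $c\ge c_0$ and $T\ge2$.*

The proof is in section 6. The first claim comes from the following deterministic lemma.

**Lemma 2.** *Let $i\in B\subseteq\{1,\dots,N\}$ and $M,\delta,\kappa>0$. Suppose that*

$$S_{ii}\le M,\qquad |S_{jk}|\le\delta\quad\text{for } j\in B,\ k\notin B,\tag{3.1}$$

$$\mathbf v^{\mathrm T}\mathbf S\mathbf v\ge(\kappa-\delta)\|\mathbf v\|_1^2\quad\text{for all }\mathbf v\text{ supported in }B.\tag{3.2}$$

*If $\gamma_T\ge2\delta$ and $\gamma_T^2>M\min(\delta,\,2\delta^2/\kappa)$, then every minimizer of $Q_i$ is supported in $B$.*

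*Proof of Lemma 2.* Write $\gamma=\gamma_T$. Split a minimizer as $\boldsymbol\beta=\mathbf a+\mathbf b$, with $\mathbf a$ supported in $B$ and $\mathbf b$ outside $B$, and suppose that $\mathbf b\ne\mathbf 0$. Put $\mathbf v=\mathbf e_i-\mathbf a$ and $x=\|\mathbf v\|_1$. By (3.1) and $\mathbf b^{\mathrm T}\mathbf S\mathbf b\ge0$,

$$(\mathbf v-\mathbf b)^{\mathrm T}\mathbf S(\mathbf v-\mathbf b)\ge\mathbf v^{\mathrm T}\mathbf S\mathbf v-2\delta x\|\mathbf b\|_1.\tag{3.3}$$

First compare $\boldsymbol\beta$ with $\mathbf a$. By (3.3), $0\ge Q_i(\boldsymbol\beta)-Q_i(\mathbf a)\ge2(\gamma-\delta x)\|\mathbf b\|_1$. Hence

$$x\ge\gamma/\delta\ge2.\tag{3.4}$$

Next compare $\boldsymbol\beta$ with $\mathbf 0$. Since $Q_i(\boldsymbol\beta)\le Q_i(\mathbf 0)=S_{ii}\le M$, each of the two non-negative terms in (2.3) is at most $M$. As $\|\mathbf a\|_1\ge x-1\ge x/2$, the penalty term gives

$$x+2\|\mathbf b\|_1\le2\|\boldsymbol\beta\|_1\le M/\gamma.\tag{3.5}$$

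The quadratic term, with (3.2), (3.3) and (3.5), gives

$$M\ge\kappa x^2-\delta x\,(x+2\|\mathbf b\|_1)\ge\kappa x^2-M\delta x/\gamma.$$

Dividing by $x^2$ and using $1/x\le\delta/\gamma$, we get $\gamma^2\le2M\delta^2/\kappa$. Also, (3.4) and (3.5) give $\gamma^2\le M\delta$. Together these contradict the hypothesis. □

**Theorem 3.** *Assume (i)–(vi) and $\lambda_T=o(\gamma_T)$. Suppose that either $n=o(\{\gamma_T/\lambda_T\}^2)$ or $\lambda_T=o(\gamma_T^2)$. Then the following hold for all $T$ beyond a non-random threshold.*

*(a) On $A_\epsilon$, every LASSO solution has $\widetilde{\boldsymbol\xi}_H=\mathbf 0$. Hence*

$$P(\widetilde{\boldsymbol\xi}_H=\mathbf 0)\ge P(A_\epsilon),$$

*and the right side is at least $1-T^{-2}$ if $c\ge c_0$.*

*(b) On $A_\epsilon$, every LASSO solution has $\widetilde{\boldsymbol\xi}_{H^c}\ne\mathbf 0$ if $\rho_T\ge\gamma_T+\delta_T$, while $\mathbf 0$ is the only solution if $\rho_T\le\gamma_T-\delta_T$.*

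*Moreover, if $\gamma_T\to0$ and $\liminf\rho_T>0$, then with probability one, $\widetilde{\boldsymbol\xi}_H=\mathbf 0$ and $\widetilde{\boldsymbol\xi}_{H^c}\ne\mathbf 0$ for all large $T$. The condition $\liminf\rho_T>0$ holds automatically when the diagonal is free.*

The proof is in section 6. In the last assertion, the samples for different $T$ may be placed on a common probability space in any way.

Part (a) contains the first two claims of Lam and Souza, under a weaker condition on $n$. Their recommended tuning parameter, a constant multiple of $(\log T)^{-1/2}$, satisfies $\lambda_T=o(\gamma_T^2)$. With that choice the blocks may have any size.

**Remark 1.** The third claim is false as printed. Take $N=2\lfloor T/4\rfloor$, independent $\boldsymbol\epsilon_t\sim N(\mathbf 0,\mathbf I_N)$ and $\gamma_T=(\log T)^{-1/2}$. Let every block of $\mathbf W^*$ equal

$$\begin{pmatrix}0&1/2\\-1/2&0\end{pmatrix}.$$

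All the original assumptions hold. For each $T\ge4$, the event $\|\mathbf S\|_{\max}<\gamma_T$ has positive probability, and on it $\mathbf 0$ is the only solution, by (6.4) below. So $P(\widetilde{\boldsymbol\xi}_{H^c}\ne\mathbf 0)<1$ under either convention.

With the diagonal fixed at zero, the claim fails even in the limit. Here $\boldsymbol\Sigma=\frac45\mathbf I_N$, so $\rho_T=0$, and Theorems 1 and 3(b) give $P(\widetilde{\boldsymbol\xi}=\mathbf 0)\to1$.

The original argument for this claim tests a diagonal coordinate, and applies almost surely from a random index onwards. The statement it supports is therefore the free-diagonal case of the last assertion of Theorem 3.

**Remark 2.** With the diagonal fixed at zero, the condition on $\rho_T$ is mild when there is no cancellation. If $\mathbf W^*$ and $\boldsymbol\Sigma_\epsilon$ have non-negative entries, then $\boldsymbol\Pi\ge\mathbf I_N+\mathbf W^*$ entrywise, and

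$$\Sigma_{ij}\ge\pi_{ij}\,\mathrm{var}(\epsilon_{tj})\,\pi_{jj}\ge\sigma^2w^*_{ij}.$$

It is then enough that the largest weight stays away from zero.

## 4 Extension to Overlapping Blocks

Lemma 2 does not require exact block structure. Let $I_1,\dots,I_G$ now be disjoint sets of size at most $n$, which may leave a remainder $I'$. Let $H'$ be the set of positions joining two different sets $I_g$.

We keep the bounds on $\|\mathbf W^*\|_\infty$ and on the variances in (i) and (ii). In place of block diagonality, we assume that there is a constant $C$ such that $\|\mathbf W^{*\mathrm T}\|_\infty\le C$ and, for all $g$, $i\in I_g$ and $j\notin I_g$,

$$|\mathrm{cov}(\epsilon_{ti},\epsilon_{tj})|\le C\lambda_T,\qquad\sum_{s\notin I_g}|\pi_{is}|\le C\lambda_T,\qquad\sum_{s\in I_g}|\pi_{js}|\le C\lambda_T.\tag{4.1}$$

**Theorem 4.** *With these changes to the assumptions, Theorem 3 holds with $H'$ in place of $H$.*

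**Remark 3.** The hypotheses of Theorem 4 of Lam and Souza omit the last bound in (4.1) for $j\in I'$, although their display (7.14) uses it. It cannot simply be dropped. Take $N$, $\gamma_T$ and the noise as in Remark 1, and fix the diagonal at zero. Let $w^*_{31}=w^*_{32}=1/3$ be the only non-zero weights, let $I'=\{3\}$, and let each other index form its own group.

Theorem 3, applied with the block $\{1,2,3\}$, shows that on $A_\epsilon$ the first estimated row is supported in $\{2,3\}$ for large $T$. Since $\gamma_T\to0$, these two entries converge in probability to the population coefficients of the regression of $y_{t1}$ on $(y_{t2},y_{t3})$, which are $(-1/10,\,3/10)$. The groups $\{1\}$ and $\{2\}$ are thus linked with probability tending to one.

## 5 Conclusion

Zero-block consistency follows from three facts: the population covariance is block diagonal, it is non-degenerate on each block, and the sample covariance is close to it entrywise. Two comparisons of the criterion turn these facts into exact zeros. Whether the estimator finds any link inside the blocks is a separate question, governed by the size of the covariances relative to the tuning parameter.

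## 6 Appendix

*Proof of Theorem 1.* We use Khintchine's inequality in the following form (see Haagerup, 1981). For independent uniform signs $\tau_t$, real numbers $x_t$ and $p\ge2$,

$$\Big\|\sum\tau_tx_t\Big\|_{L^p}\le\sqrt p\,\Big(\sum x_t^2\Big)^{1/2}.$$

Let $X_t\in L^p$ be independent, with independent copies $X_t'$. Jensen's inequality and symmetry give

$$\Big\|\sum(X_t-EX_t)\Big\|_{L^p}\le\Big\|\sum\tau_t(X_t-X_t')\Big\|_{L^p}\le2\Big\|\sum\tau_tX_t\Big\|_{L^p}\le2\sqrt p\,\Big\|\sum X_t^2\Big\|_{L^{p/2}}^{1/2},\tag{6.1}$$

where the last step is Khintchine's inequality, conditionally on the $X_t$.

Set $p=4\log T$, and let $C$ denote constants depending only on $D_1,D_2,q$. Integrating (v) gives $E|z_{tj}|^m\le D_1D_2^{-m/q}\Gamma(1+m/q)$. Hence $\mu_m:=\|z_{tj}\|_{L^m}\le Cm^{1/q}$ for $m\ge1$.

Fix lags $k,l$ and coordinates $r,s$, and put $X_t=z_{t-k,r}\,z_{t-l,s}$ for $1\le t\le T$. If $k=l$, these variables are independent. Otherwise, two of them can share a factor only if their indices differ by $h=|k-l|$. Sorting $t$ by the parity of $\lfloor t/h\rfloor$ then gives two classes, each consisting of independent variables. Within one class, (6.1) applied to the $X_t^2$, followed by Minkowski's inequality, yields

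$$\Big\|\sum X_t^2\Big\|_{L^{p/2}}\le\sum EX_t^2+2\sqrt p\,\Big\|\sum X_t^4\Big\|_{L^{p/2}}^{1/2}\le T\mu_4^4+2\sqrt{pT}\,\mu_{4p}^4\le CT.$$

The last step holds because $\sqrt p\,\mu_{4p}^4$ grows at most like a power of $\log T$. Inserting this in (6.1) and adding the classes, we get

$$\Big\|\frac1T\sum_{t=1}^T(X_t-EX_t)\Big\|_{L^p}\le C\sqrt{\frac{\log T}T},\tag{6.2}$$

uniformly in $k,l,r,s$.

By (iv), $\Delta_{ij}$ is the sum over $k,l,r,s$ of the averages in (6.2), with coefficients $(\boldsymbol\Phi_k)_{ir}(\boldsymbol\Phi_l)_{js}$. By (vi), the absolute values of these coefficients sum to at most $K^2$, so the expansion converges absolutely in $L^p$. Thus

$$\|\Delta_{ij}\|_{L^p}\le CK^2\sqrt{\frac{\log T}T}\le\frac{\lambda_T}e\qquad\text{if } c\ge c_0:=eCK^2.$$

Markov's inequality gives $P(|\Delta_{ij}|\ge\lambda_T)\le e^{-p}=T^{-4}$. A union bound over the $N^2\le T^2$ entries finishes the proof. □

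*Proof of Theorem 3.* By (i), $\boldsymbol\Pi=\sum_{k\ge0}(\mathbf W^*)^k$ is block diagonal and $\|\boldsymbol\Pi\|_\infty\le(1-\eta)^{-1}$. By (ii), $\boldsymbol\Sigma$ is block diagonal too. We have $\mathbf S-\boldsymbol\Sigma=\boldsymbol\Pi\boldsymbol\Delta\boldsymbol\Pi^{\mathrm T}$, and $\|\boldsymbol\Pi\mathbf A\boldsymbol\Pi^{\mathrm T}\|_{\max}\le\|\boldsymbol\Pi\|_\infty^2\|\mathbf A\|_{\max}$ for any $\mathbf A$. So on $A_\epsilon$,

$$\|\mathbf S-\boldsymbol\Sigma\|_{\max}<\delta_T,\qquad\|\boldsymbol\Sigma\|_{\max}\le\frac{\sigma_\epsilon^2}{(1-\eta)^2}.\tag{6.3}$$

Fix $i$, and let $B$ be its block. Once $\delta_T\le1$, (6.3) gives (3.1) with $\delta=\delta_T$ and $M=1+\sigma_\epsilon^2/(1-\eta)^2$.

If $\mathbf v$ is supported in $B$, then so is $\mathbf u=\boldsymbol\Pi^{\mathrm T}\mathbf v$, and $\|\mathbf v\|_1=\|\mathbf u-\mathbf W^{*\mathrm T}\mathbf u\|_1\le2\|\mathbf u\|_1$. By (iv), $\boldsymbol\Sigma_\epsilon=\sigma^2\sum_k\boldsymbol\Phi_k\boldsymbol\Phi_k^{\mathrm T}\succeq\sigma^2\mathbf I_N$. Hence

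$$\mathbf v^{\mathrm T}\boldsymbol\Sigma\mathbf v\ge\sigma^2\|\mathbf u\|_2^2\ge\frac{\sigma^2}{n}\|\mathbf u\|_1^2\ge\frac{\sigma^2}{4n}\|\mathbf v\|_1^2.$$

With (6.3), this gives (3.2) for $\kappa=\sigma^2/(4n)$. The remaining conditions of Lemma 2 read

$$\gamma_T\ge2\delta_T,\qquad\gamma_T^2>M\min(\delta_T,\ 8n\delta_T^2/\sigma^2).$$

They are non-random, do not depend on $i$, and hold for large $T$ by hypothesis. Lemma 2 and Theorem 1 now prove (a).

For (b), expand (2.3) as

$$Q_i(\boldsymbol\beta)-Q_i(\mathbf 0)=\boldsymbol\beta^{\mathrm T}\mathbf S\boldsymbol\beta+2\sum_j\big(\gamma_T|\beta_j|-S_{ij}\beta_j\big).\tag{6.4}$$

If $\rho_T\ge\gamma_T+\delta_T$, then (6.3) gives $|S_{ij}|>\gamma_T$ at some free position. A small multiple of $\mathbf e_j$ with the sign of $S_{ij}$ makes (6.4) negative. So $\widetilde{\boldsymbol\xi}\ne\mathbf 0$, and $\widetilde{\boldsymbol\xi}_{H^c}\ne\mathbf 0$ by (a). If $\rho_T\le\gamma_T-\delta_T$, then $|S_{ij}|<\gamma_T$ at every free position, and (6.4) is positive for every admissible $\boldsymbol\beta\ne\mathbf 0$. This proves (b).

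For the last assertion we may take $c\ge c_0$, since increasing $c$ preserves the hypotheses. By Theorem 1 and the Borel–Cantelli lemma, almost surely $A_\epsilon$ occurs for all large $T$. Also $\rho_T\ge\gamma_T+\delta_T$ for large $T$, so (a) and (b) apply. Finally, $1=\|(\mathbf I_N-\mathbf W^*)\boldsymbol\Pi\|_{\max}\le2\|\boldsymbol\Pi\|_{\max}$ and $\Sigma_{ii}\ge\sigma^2\sum_j\pi_{ij}^2$. Hence $\rho_T\ge\sigma^2/4$ when the diagonal is free. □

*Proof of Theorem 4.* Block diagonality was used above only to verify (3.1) and (3.2). Let $B=I_g$, $i\in B$ and $j\notin B$. Split the sum

$$\Sigma_{ij}=\sum_{r,s}\pi_{ir}(\boldsymbol\Sigma_\epsilon)_{rs}\pi_{js}$$

into the terms with $r\in B$ and $s\notin B$, those with $r\notin B$, and those with $r,s\in B$. The three bounds in (4.1) show, respectively, that each part is $O(\lambda_T)$. By (6.3), condition (3.1) holds on $A_\epsilon$ with the same $M$ and with $\delta\ge\delta_T$ a constant multiple of $\lambda_T$.

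The spectral norm of $\mathbf W^*$ is at most $(\|\mathbf W^*\|_\infty\|\mathbf W^{*\mathrm T}\|_\infty)^{1/2}\le\sqrt C$. Therefore $\mathbf v^{\mathrm T}\boldsymbol\Sigma\mathbf v\ge\sigma^2\|\mathbf v\|_2^2/(1+\sqrt C)^2$, and (3.2) holds with $\kappa=\sigma^2/\{n(1+\sqrt C)^2\}$. For large $T$, Lemma 2 confines every row indexed by $I_g$ to $I_g$. This gives (a), and the rest of the proof is unchanged. □
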